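# Non-additive estimands under network interference: which ones can be estimated with vanishing bias?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a function of the mean outcome when everyone receives treatment A and the mean outcome when everyone receives B. Under arbitrary interference, it has an unbiased design-based estimator only if it is additive. This excludes the ratio of the two means, the squared effect, and the value of the better treatment. We ask which estimands are recovered, up to a vanishing bias, when interference is confined to a network, and we give a complete classification for continuous estimands. Each sequence of networks determines a Young diagram, and an estimand is recovered exactly when its mixed derivatives outside the diagram vanish. We determine all the diagrams that occur. The ratio is recovered as soon as any non-additive estimand is, and the maximum only when all are. For the ratio, we find the smallest possible bias on every finite network, up to constants. On Erdős–Rényi networks with mean degree $d$ and $k$-local interference, estimands are lost in an infinite cascade of phase transitions: when $d^{2k}=cN\log N$, the mixed moment of order $(s,t)$ is lost at $c=(s+t-1)/(st)$. Finally, there are networks on which every continuous estimand is recovered, although no design estimates the average effect consistently.

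## 1 Introduction

The result of an A/B test is often summarized by something other than a difference. Platforms report a relative lift. Analysts of many experiments want the spread of the effects, and hence their squares. The value of an experiment depends on the larger of the two means. Without interference these targets raise no new difficulty, since both means can be estimated consistently and plugged in. With interference, plugging in may be impossible. This paper works out which of these targets can still be reached.

### 1.1 Background and set-up

Each of $N$ units is assigned to A or B. The potential outcomes $Y_i(\mathbf Z)$, for $\mathbf Z\in\{A,B\}^N$, are fixed, and the design $\mathcal R$ supplies the randomness. We write $\mathbf A$ and $\mathbf B$ for the two constant assignments.

Basse and Airoldi (2017, Proposition 1) show that under arbitrary interference and the Bernoulli design, an estimand has an unbiased estimator exactly when it has the form $\theta_1(\mathbf A)+\theta_2(\mathbf B)$. When they turn to local interference and Erdős–Rényi networks, they consider only the difference in means. What becomes of the additivity restriction on a network is not addressed.

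Later work on the limits of network experiments also concerns linear estimands. Kandiros et al. (2024) introduce the conflict graph, which records the outcomes that cannot be observed together. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound the minimax risk over all designs and estimators.

Products of outcomes have appeared in two related settings. Pairs that are never observed together prevent unbiased variance estimation (Aronow and Samii, 2017). Hoshino (2026) recovers the cross-arm moment of site means by randomizing within sites. We know of no work that determines which nonlinear estimands a network allows.

### 1.2 Contributions

We make four contributions. First, we classify the sets of estimands that can be estimated with vanishing bias, over all sequences of networks (Theorem 1). Second, we find the smallest possible bias for the ratio and the squared effect, up to constants, on every finite network (Theorem 2). Third, we locate the transitions on Erdős–Rényi networks for every radius of interference (Theorem 3). Finally, we show that recovering every estimand is strictly weaker than consistency (Theorem 4). All lower bounds hold for every design and every estimator. Proofs are in the appendix.

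## 2 Between additive estimands and all estimands

### 2.1 Setup

**Assumption 1 (bounded outcomes).** All potential outcomes lie in $I=[K,M]$, where $0<K<M$.

**Assumption 2 (reference groups).** For each unit there is a known set $G_i\ni i$ such that $Y_i(\mathbf Z)$ depends only on $\mathbf Z_{G_i}$.

We call $(G_1,\dots,G_N)$ an *interference structure*. Under *$k$-local interference* on a network, $G_i$ is the set of units within distance $k$ of $i$. Write $a_i=Y_i(\mathbf A)$ and $b_i=Y_i(\mathbf B)$, with means $\bar a$ and $\bar b$. Our estimands are
$$\theta_g=g(\bar a,\bar b),\qquad g:I^2\to\mathbb R\ \text{ continuous}.$$
We say that $g$ is *additive* if $g(x,y)=g_1(x)+g_2(y)$.

**Definition 1.** The *irreducible bias* of $g$ is
$$\operatorname{bias}_N(g)=\inf_{\mathcal R,\hat\theta}\ \sup_Y\ \big|\mathbb E_{\mathcal R}[\hat\theta]-\theta_g\big|,$$
where the supremum is over potential outcomes satisfying Assumptions 1 and 2. Along a sequence of structures, $g$ is *accessible* if $\operatorname{bias}_N(g)\to0$.

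The definition places no limit on the variance. Estimators may use auxiliary randomness, since averaging it out does not change the bias.

Units $i$ and $j$ are *separated* if $G_i\cap G_j=\emptyset$. The resulting *separation graph* is the complement of the conflict graph. A pair $(S,T)$ of possibly empty sets is separated if each unit of $S$ is separated from each unit of $T$. These are exactly the pairs for which some assignment reveals both $a_S$ and $b_T$.

Let $\mathcal O$ be the linear span of all functions of the form $f(a_S,b_T)$ with $(S,T)$ separated. Call two laws for $(a,b)$ *indistinguishable* if they give $(a_S,b_T)$ the same distribution for every separated pair.

**Proposition 1.** *For every interference structure,*
$$\operatorname{bias}_N(g)=\inf_{f\in\mathcal O}\ \sup_{a,b}|f(a,b)-\theta_g|=\tfrac12\sup_{P,Q}\big|\mathbb E_P\theta_g-\mathbb E_Q\theta_g\big|,$$
*where $P,Q$ range over indistinguishable pairs. The value is unchanged if only the Bernoulli design is allowed.*

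**Remark 1.** Exact unbiasedness would not distinguish one network from another. No unit is separated from itself, so every $f\in\mathcal O$ has zero mixed difference in $(a_i,b_i)$. If $\theta_g\in\mathcal O$, then $g$ has zero mixed difference on all small rectangles, and is additive. This is so even without interference.

### 2.2 The classification

A *diagram* is a set $\Lambda\subseteq\mathbb N^2$, with $\mathbb N=\{0,1,\dots\}$, that is closed under decreasing either coordinate. The diagram of an estimand is
$$\Lambda(g)=\{(s,t):\ \partial_x^s\partial_y^t g\not\equiv0\},$$
with derivatives taken in the sense of distributions on the interior of $I^2$. Two diagrams play a special role:
$$\Lambda_0=\{(s,t):\min(s,t)=0\},\qquad \Lambda_1=\{(s,t):\min(s,t)\le1\}.$$

**Example 1.** An estimand is additive exactly when $\Lambda(g)\subseteq\Lambda_0$. The ratio $x/y$ has diagram $\{s\le1\}$. The power $(x-y)^r$ has diagram $\{s+t\le r\}$. Both $|x-y|$ and $\max(x,y)$ have diagram $\mathbb N^2$.

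**Theorem 1.**

*(a) For every sequence of interference structures there is a unique diagram $\Lambda^*$ such that a continuous $g$ is accessible if and only if $\Lambda(g)\subseteq\Lambda^*$.*

*(b) The diagram $\Lambda^*$ is symmetric in $s$ and $t$, and it either equals $\Lambda_0$ or contains $\Lambda_1$.*

*(c) Every diagram with the properties in (b) arises from 1-local interference on some sequence of undirected networks.*

Arbitrary interference gives $\Lambda^*=\Lambda_0$, and no interference gives $\Lambda^*=\mathbb N^2$. The theorem lists everything in between.

It also ranks estimands without reference to any network. The maximum is as hard as any estimand: if it is accessible, all are. The ratio is as easy as any non-additive estimand: if a single one is accessible, part (b) makes the ratio accessible too.

### 2.3 The first non-additive estimands

The jump from $\Lambda_0$ to $\Lambda_1$ has a finite-sample explanation. Define
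$$\beta_N=\min_w\ \max_{b\in[-1,1]^N}\ \frac1N\sum_i\Big|\sum_jw_{ij}b_j-\bar b\Big|,$$
where $w$ ranges over real matrices with $w_{ij}=0$ unless $i$ and $j$ are separated. This measures how well a population mean can be recovered from the units separated from one random unit.

**Theorem 2.** *Let $h$ be continuously differentiable and non-constant on $I$. There are positive constants $c_h,C_h$, depending only on $h,K,M$, such that for every $N$ and every interference structure,*
$$c_h\,\beta_N\le\operatorname{bias}_N\big(x\,h(y)\big)\le C_h\,\beta_N .$$

This covers the ratio. It also covers the squared effect, which differs from $-2xy$ by an additive function.

A simple experiment attains the upper bound with a bounded estimator. Draw one unit $i$ uniformly, assign A to $G_i$, and assign B to everyone else. With $m_0=(K+M)/2$ and an optimal $w$, let $\hat b_i$ be the point of $I$ nearest to $m_0+\sum_jw_{ij}(b_j-m_0)$. Report $a_i\,h(\hat b_i)$. No other procedure, however large its variance, has a worst-case bias smaller by more than a constant factor.

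**Example 2.** Suppose that for each unit exactly $D$ units, itself included, are not separated from it. Then
$$\frac{\sqrt{D/3}}{N}\le\beta_N\le\frac DN .$$
Under 1-local interference, disjoint cliques of size $D$ attain the upper bound. Non-bipartite Ramanujan networks of girth at least five attain the lower bound up to a constant when $N\ge2D$. The number of overlapping neighborhoods therefore does not determine the bias.

## 3 A cascade of transitions on random networks

The networks we construct for Theorem 1(c) are artificial. However, infinitely many diagrams already occur in the Erdős–Rényi model. For $s,t\ge1$, let
$$c_{s,t}=\frac{s+t-1}{st}=1-\Big(1-\frac1s\Big)\Big(1-\frac1t\Big).$$

**Theorem 3.** *Fix $k\ge1$ and consider $k$-local interference on an Erdős–Rényi network with edge probability $d/N$, where*
$$\frac{d^{2k}}{N\log N}\to c\in[0,\infty].$$

*(a) If $c<c_{s,t}$ for every $(s,t)\in\Lambda(g)\setminus\Lambda_0$, then $\operatorname{bias}_N(g)\to0$ in probability. Moreover, for each $\varepsilon>0$, with probability tending to one, bias at most $\varepsilon$ is attained by an estimator bounded by a constant that does not depend on $N$.*

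*(b) If $c>c_{s,t}$ for some $(s,t)\in\Lambda(g)\setminus\Lambda_0$, then there is $\delta>0$ such that $\operatorname{bias}_N(g)\ge\delta$ with probability tending to one.*

Probabilities here refer to the network. The design, the estimator and the worst-case outcomes may all depend on it.

| Estimand | $g(x,y)$ | Threshold for $c$ |
|---|---|---|
| Difference, log ratio | $x-y$, $\ \log(x/y)$ | never lost |
| Ratio, squared effect | $x/y$, $\ (x-y)^2$ | $1$ |
| Fourth power of the effect | $(x-y)^4$ | $3/4$ |
| $r$th power of the effect, $r\ge2$ | $(x-y)^r$ | $(r-1)/\lfloor r^2/4\rfloor$ |
| $r$th power of the ratio, $r\ge1$ | $(x/y)^r$ | $1/r$ |
| Value of the better treatment | $\max(x,y)$ | $0$ |

*Table 1: Each estimand is accessible below its threshold and inaccessible above it. The maximum is accessible exactly when $c=0$.*

The thresholds come from a count. The expected number of separated pairs with $|S|=s$ and $|T|=t$ is $N^{s+t-cst+o(1)}$. The moment $\bar a^s\bar b^t$ is lost when this number falls below $N$, because such pairs then involve a vanishing share of the population. The harder half of the theorem is that above this point they represent the population for all outcome vectors simultaneously.

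Two consequences follow. A uniformly consistent estimator of $\bar a-\bar b$ would make $|x-y|$ accessible, so none exists for $c>0$. Yet for $0<c<1$ the square of the effect has a bounded estimator with vanishing bias.

For a sense of scale, $c=1$ corresponds to a mean degree of about 380 when $k=2$ and $N=10^9$.

## 4 Discussion

### 4.1 Connection with identification

Manski (2013) studies interference through identification, and Proposition 1 translates our results into that language. Suppose many sites share one interference structure, and their potential outcomes are drawn independently from an unknown law. Even with infinitely many sites, $\mathbb E\,g(\bar a,\bar b)$ may be only partially identified. The largest possible width of its identified set is $2\operatorname{bias}_N(g)$.

Under arbitrary interference a site behaves like a single unit, and only the two marginal laws of $\bar a$ and $\bar b$ are identified in general. Without interference their joint law is identified as sites grow. The diagram $\Lambda^*$ says how much of the joint law is identified in between. For example, in Theorem 3 with $3/4<c<1$, the variance and third moment of the effect across sites are identified in the limit, while the fourth moment need not be.

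### 4.2 Vanishing bias and consistency

Consistency for the average effect forces $\Lambda^*=\mathbb N^2$. The converse fails.

**Theorem 4.** *There is a sequence of undirected networks on which, under 1-local interference, every continuous estimand is accessible, and yet*
$$\inf_{\mathcal R,\hat\theta}\ \sup_Y\ \mathbb E_{\mathcal R}\big(\hat\theta-(\bar a-\bar b)\big)^2\ \ge\ \frac{(M-K)^2}{64}-o(1).$$

On these networks, replication reveals the whole distribution of effects across sites in the limit. The effect at a given site still cannot be learned.

### 4.3 What remains open

Theorem 3 does not decide the fate of $x^sy^t$ at the critical value $c=c_{s,t}$ itself. We also have no analogue of Theorem 2 for the maximum. We know when its irreducible bias vanishes, but not at what rate.

## A Technical appendix

Throughout, we rescale the outcomes so that $I=[-1,1]$. This does not change the diagram of an estimand.

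### A.1 Proof of Proposition 1

The duality is of the kind used for bounded indistinguishability by Bogdanov et al. (2016).

For an assignment $\mathbf Z$, let $S(\mathbf Z)$ and $T(\mathbf Z)$ be the sets of units whose reference groups are assigned entirely to A and entirely to B. This pair is separated. Set $Y_i(\mathbf Z)=0$ whenever $\mathbf Z_{G_i}$ is not constant. The observed outcomes are then a function of $(a_{S(\mathbf Z)},b_{T(\mathbf Z)})$, so the expectation of any estimator lies in $\mathcal O$.

Conversely, let $f=\sum f_{S,T}(a_S,b_T)\in\mathcal O$. Let $\mathbf Z^S$ assign A to $\bigcup_{i\in S}G_i$ and B elsewhere. Under the Bernoulli design, the estimator $2^N\sum\mathbf 1\{\mathbf Z=\mathbf Z^S\}f_{S,T}$ has expectation $f$. This proves the first equality and the last claim.

If $P,Q$ are indistinguishable and finitely supported, then $\mathbb E_Pf=\mathbb E_Qf$ for all $f\in\mathcal O$. Hence $|\mathbb E_P\theta_g-\mathbb E_Q\theta_g|\le2\operatorname{bias}_N(g)$. Rounding each coordinate to a fine grid extends this to all indistinguishable pairs.

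For the reverse inequality, let $\delta\ge\operatorname{bias}_N(g)$ be the uniform distance from $\theta_g$ to the span of the continuous functions $f(a_S,b_T)$ with $(S,T)$ separated. We may assume $\delta>0$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates this span and integrates $\theta_g$ to $\delta$. It annihilates constants, so it equals $(P-Q)/2$ for two probability laws. These laws are indistinguishable. ∎

The formula depends only on the separation graph. We use it to define $\operatorname{bias}_F$ for any simple graph $F$, reading "adjacent" as "separated". The following properties are immediate.

- $\operatorname{bias}_F$ is a seminorm, is at most the uniform norm, and vanishes on additive functions.
- It is unchanged when $x$ and $y$ are exchanged.
- It does not increase when edges are added to $F$.
- It does not increase under an *affine substitution* $g\mapsto g(\varphi(x),\psi(y))$, where $\varphi,\psi:I\to I$ are affine. To see this, apply $\varphi$ to each $a_i$ and $\psi$ to each $b_i$.

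### A.2 Four lemmas

The first lemma is a version for the square of the known description of translation- and dilation-invariant function spaces (Pinkus, 1996).

**Lemma 1.** *The closed linear span $\mathcal A(g)$ of the affine substitutions of $g$ equals the closed linear span of $\{x^sy^t:(s,t)\in\Lambda(g)\}$.*

*Proof.* Take a smooth density $\chi$ supported in $[-\frac12,\frac12]$, and for $0<\eta<1$ put
$$g_\eta(x,y)=\iint g\big((1-\eta)x+\eta u,\ (1-\eta)y+\eta v\big)\chi(u)\chi(v)\,du\,dv .$$
Then $g_\eta$ is smooth, belongs to $\mathcal A(g)$, and tends uniformly to $g$ as $\eta\to0$. We have $\Lambda(g_\eta)\subseteq\Lambda(g)$, and each point of $\Lambda(g)$ lies in $\Lambda(g_\eta)$ for small $\eta$.

Given $(s,t)\in\Lambda(g)$, choose $\eta$ and an interior point $(x_0,y_0)$ where $\partial_x^s\partial_y^tg_\eta\ne0$. For small $\alpha,\gamma$, the function $g_\eta(x_0+\alpha x,y_0+\gamma y)$ lies in $\mathcal A(g)$. Differentiate $s$ times in $\alpha$ and $t$ times in $\gamma$ at zero. The difference quotients converge uniformly, so $x^sy^t\in\mathcal A(g)$.

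Conversely, $g_\eta$ is the uniform limit of its Bernstein polynomials
$$\sum_{s,t\le n}\binom ns\binom nt\,(\Delta_x^s\Delta_y^tg_\eta)(-1,-1)\Big(\frac{x+1}2\Big)^s\Big(\frac{y+1}2\Big)^t,$$
where the forward differences have step $2/n$. The terms with $(s,t)\notin\Lambda(g)$ vanish. Since $\Lambda(g)$ is a diagram, the closed span of its monomials is invariant under affine substitutions. It therefore contains these polynomials, hence $g$, hence $\mathcal A(g)$. ∎

The second lemma is the usual parity construction from secret sharing.

**Lemma 2.** *Let $s,t\ge1$ and $\ell=s+t$, and let $F$ have $n\ge4\ell$ vertices. Suppose some set of at least $n/2$ vertices contains no separated pair with $|S|=s$ and $|T|=t$. Then $\operatorname{bias}_F(x^sy^t)\ge(4\ell)^{-\ell}$.*

*Proof.* Inside that set choose disjoint $V_1,\dots,V_\ell$, each of size at least $n/(4\ell)$. Given signs $\xi_1,\dots,\xi_\ell$, put $a=\xi_j$ on $V_j$ for $j\le s$, and $b=\xi_j$ on $V_j$ for $j>s$. All other entries are zero. Under $P$ the signs are uniform subject to $\prod\xi_j=1$, and under $Q$ subject to $\prod\xi_j=-1$.

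No separated pair sees all $\ell$ signs, and every proper subset of the signs is uniform under both laws. So $P$ and $Q$ are indistinguishable. In the expansion of $\bar a^s\bar b^t$, only the term $\prod\xi_j$ has different means under $P$ and $Q$. Its coefficient is $s!\,t!\prod_j(|V_j|/n)$. Apply Proposition 1. ∎

**Lemma 3.** *Let $F$ be a graph on $n\ge2$ vertices, and let $N\ge n^4$. There is an undirected network on $N$ units, made of $n$ classes of equal size and at most $n^2+n$ other units, with the following property. Under 1-local interference, units in classes $u$ and $v$ are separated exactly when $uv$ is an edge of $F$. Moreover, for fixed $g$, $|\operatorname{bias}_N(g)-\operatorname{bias}_F(g)|\to0$ as $n\to\infty$, uniformly in $F$ and $N$.*

*Proof.* Create one connector unit for each vertex of $F$ and one for each non-adjacent pair. Create $n$ classes of $\lfloor(N-n^2)/n\rfloor$ units, and leave the remaining units isolated. Join every unit of class $u$ to every connector involving $u$. This gives the stated separations.

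Substituting class means into a member of $\mathcal O$ for $F$ gives a member of $\mathcal O$ for the network. In the other direction, restrict to outcomes that are constant on classes and zero elsewhere. In both directions $\bar a$ and $\bar b$ change by at most $4/n^2$, and $g$ is uniformly continuous. ∎

Any graphs $F_r$ whose orders $n_r$ tend to infinity thus give a sequence of networks indexed by $N$. For large $N$, use the largest $r\le N$ with $n_r^4\le N$.

The last lemma uses the deletion method for hypergraphs of large girth (Erdős and Hajnal, 1966). For a tuple $v$ of *type* $(s,t)$, write
$$\Pi_v(a,b)=a(v_1)\cdots a(v_s)\,b(v_{s+1})\cdots b(v_{s+t}).$$
Its first $s$ entries and its last $t$ entries are its two *sides*.

**Lemma 4.** *Let $X$ be a finite set and $\varepsilon>0$. Let $\mu_1,\dots,\mu_L$ be laws on tuples from $X$, where $\mu_j$ has type $(s_j,t_j)$ with $s_j,t_j\ge1$. For all large $m$ there are a graph $F$ on $X\times[m]$ and nonempty families $\mathcal B_1,\dots,\mathcal B_L$ of tuples of distinct vertices, called blocks, such that:*

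1. *Each block in $\mathcal B_j$ projects into the support of $\mu_j$, and its sides form a separated pair.*
2. *For all $a,b:X\times[m]\to I$, the average of $\Pi_v(a,b)$ over $\mathcal B_j$ is within $\varepsilon$ of $\mathbb E_{z\sim\mu_j}\Pi_z(\tilde a,\tilde b)$, where $\tilde a,\tilde b$ denote averages over the second coordinate.*
3. *If $(S,T)$ is separated and $|S|,|T|\ge2$, then $S$ and $T$ lie in opposite sides of one block.*

*Proof.* For each $j$, draw $Rm$ independent tuples, with projection distributed as $\mu_j$ and with independent uniform second coordinates. The mean of $\Pi_v(a,b)$ is the target in (2). Rounding $a,b$ to a fixed grid changes every product by at most $\varepsilon/8$ and leaves $e^{O(m)}$ possibilities. By Hoeffding's inequality and a union bound, a large constant $R$ gives (2) with error $\varepsilon/2$, with probability tending to one.

Consider the bipartite incidence graph between tuples and vertices. A given tuple contains two given distinct vertices with probability $O(m^{-2})$. For $i=2,3,4$, the expected number of cycles of length $2i$ is therefore $O(m^i\cdot m^i\cdot m^{-2i})=O(1)$. The expected number of tuples with a repeated vertex is also $O(1)$. With probability tending to one, deleting at most $\sqrt m$ tuples removes all of these and preserves (2). Define $F$ by joining the two sides of each remaining tuple completely.

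Each edge of $F$ lies in a unique block. A 4-cycle of $F$ using edges from more than one block would give a cycle of length at most 8 in the incidence graph. If $(S,T)$ is separated and $|S|,|T|\ge2$, any two edges between $S$ and $T$ lie on a common 4-cycle. All these edges thus belong to one block, which proves (3). ∎

### A.3 Proofs of the theorems

#### Proof of Theorem 1

(a) Let $\Lambda^*=\{(s,t):x^sy^t\text{ is accessible}\}$. The accessible functions form a closed linear space that is invariant under affine substitutions. So $g$ is accessible exactly when all of $\mathcal A(g)$ is. By Lemma 1, this means $\Lambda(g)\subseteq\Lambda^*$. Applying this to monomials shows that $\Lambda^*$ is a diagram, and that it is the only diagram with this property.

(b) Symmetry and $\Lambda_0\subseteq\Lambda^*$ follow from the properties in Section A.1. If $\Lambda^*\ne\Lambda_0$, then $(1,1)\in\Lambda^*$. Theorem 2, which is proved independently below, then gives $\beta_N\to0$. A second application makes $xy^t$ accessible for every $t$. By symmetry, $\Lambda_1\subseteq\Lambda^*$.

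(c) Complete networks give $\Lambda_0$, by Lemma 2 with $s=t=1$.

Now let $\Lambda\supseteq\Lambda_1$ be a symmetric diagram. Apply Lemma 4 with $X$ a single point, $\varepsilon=1/r$, $m\ge r$, and one law for each type $(s,t)\in\Lambda$ with $1\le s,t\le r$. Call the resulting graph $F_r$. Block averages lie in $\mathcal O$, so $\operatorname{bias}_{F_r}(x^sy^t)\le1/r$ for each of these types.

If $(s,t)\notin\Lambda$, then $s,t\ge2$. By property (3), a separated pair of these sizes would lie in a block. This is impossible because $\Lambda$ is a symmetric diagram. Lemma 2 then bounds $\operatorname{bias}_{F_r}(x^sy^t)$ away from zero. Lemma 3 turns the graphs $F_r$ into networks with $\Lambda^*=\Lambda$. ∎

#### Proof of Theorem 2

After rescaling, the estimand still has the form $xh(y)$ up to an additive function. Fix an optimal $w$. For $b\in I^N$, let $\hat b_i$ be $\sum_jw_{ij}b_j$ truncated to $I$. Then
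$$\frac1N\sum_i|\hat b_i-\bar b|\le\beta_N. \tag{1}$$
The function $N^{-1}\sum_ia_ih(\hat b_i)$ lies in $\mathcal O$ and is within $\|h'\|_\infty\beta_N$ of $\bar a\,h(\bar b)$. This is the upper bound. The same calculation in the original scale applies to the estimator of Section 2.3.

For the lower bound, let $\mathcal C$ be the convex hull of the matrices $uv^\top$ with $u,v\in\{\pm1\}^N$. Then
$$\beta_N=\min_w\max_{C\in\mathcal C}\frac1N\sum_{i,j}C_{ij}\Big(\frac1N-w_{ij}\Big).$$
By linear programming duality, some $C\in\mathcal C$ vanishes on all separated pairs $(i,j)$ and satisfies $\sum C_{ij}=N^2\beta_N$. Viewing random signs as elements of $L^2$, write $C_{ij}=\langle u_i,v_j\rangle$ with unit vectors $u_i,v_j$.

We turn these zero correlations into independence with Krivine's (1979) construction, as used by Alon and Naor (2006). Let $\kappa=\operatorname{arcsinh}1$ and
$$\tilde u_i=\bigoplus_{n\ge0}(-1)^n\sqrt{\tfrac{\kappa^{2n+1}}{(2n+1)!}}\;u_i^{\otimes(2n+1)},\qquad \tilde v_j=\bigoplus_{n\ge0}\sqrt{\tfrac{\kappa^{2n+1}}{(2n+1)!}}\;v_j^{\otimes(2n+1)}.$$
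These are unit vectors with $\langle\tilde u_i,\tilde v_j\rangle=\sin(\kappa C_{ij})$. Take a centered Gaussian vector whose covariance is their Gram matrix, and let $\sigma_i,\tau_j$ be the signs of its coordinates. The arcsine formula gives $\mathbb E\sigma_i\tau_j=2\kappa C_{ij}/\pi$. Since $2\kappa/\pi>1/2$,
$$\mathbb E\,\bar\sigma\bar\tau\ge\beta_N/2 .$$
For separated $(S,T)$, the Gaussian blocks indexed by $S$ and $T$ are uncorrelated, so $\sigma_S$ and $\tau_T$ are independent. Also, $\sigma$ and $-\sigma$ have the same law.

Choose an interior point $y_0$ with $h'(y_0)\ne0$. Choose $\eta>0$ so small that $y_0\pm\eta\in I$ and
$$h(y_0+\eta z)=h(y_0)+\eta h'(y_0)z+R(z),$$
where $R$ has Lipschitz constant at most $\eta|h'(y_0)|/4$ on $I$. The laws of $(\sigma,y_0+\eta\tau)$ and $(-\sigma,y_0+\eta\tau)$ are indistinguishable, so
$$\operatorname{bias}_N(xh(y))\ge|\mathbb E\,\bar\sigma\,h(y_0+\eta\bar\tau)|.$$
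The variable $\hat\tau_i$ is independent of the centered sign $\sigma_i$. By (1),
$$|\mathbb E\,\bar\sigma R(\bar\tau)|=\Big|\frac1N\sum_i\mathbb E\,\sigma_i\big(R(\bar\tau)-R(\hat\tau_i)\big)\Big|\le\frac{\eta|h'(y_0)|}{4}\beta_N .$$
The constant term contributes zero, and the linear term contributes at least $\eta|h'(y_0)|\beta_N/2$ in absolute value. The bias is therefore at least $\eta|h'(y_0)|\beta_N/4$. ∎

#### Proof of Theorem 3

**Reductions.** It suffices to treat $g=x^sy^t$ with $s,t\ge1$.

For (a), Lemma 1 approximates $g$ by a polynomial supported on $\Lambda(g)$. We then select one of its monomials at random and rescale the estimator for that monomial. Monomials in one variable are observed under $\mathbf A$ or $\mathbf B$.

For (b), Lemma 1 gives, for each $(s,t)\in\Lambda(g)$ and $\varepsilon>0$, a constant $C$ such that $\operatorname{bias}_N(x^sy^t)\le\varepsilon+C\operatorname{bias}_N(g)$ on every network.

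The bias is nondecreasing in the edge set of the network. By monotone coupling, we may therefore assume that $d^{2k}=cN\log N$ exactly, with $0<c<\infty$ and $c\ne c_{s,t}$. Put $p=d/N$, $q=N^{-c}$ and $\ell=s+t$. Two units are separated exactly when their distance exceeds $2k$.

We use two standard inequalities (Alon and Spencer, 2016).

- *Harris:* two decreasing events are nonnegatively correlated. An increasing and a decreasing event are nonpositively correlated.
- *Janson:* given a family of edge sets, let $\mu$ be the expected number present. Let $\Delta$ be the expected number of ordered pairs of distinct, intersecting members that are both present. Then none is present with probability at most $e^{-\mu+\Delta/2}$.

**Step 1: probabilities of small patterns.** Let $W$ be a set of $N-o(N/\log N)$ vertices. Call a pair of vertices outside $W$ *clear* if no path of exactly $2k$ edges joins them with all its internal vertices in $W$. We claim that for any fixed number $e$ of distinct pairs,
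$$\mathbb P(\text{all }e\text{ pairs are clear})=(1+o(1))\,q^e. \tag{2}$$

The expected number of the relevant paths is $\mu=ec\log N+o(1)$. Harris's inequality gives the lower bound $\exp(-\mu-O(\mu p^{2k}))$.

For the upper bound, suppose a second path shares exactly $j$ edges with a given one, where $1\le j<2k$. Fix an unshared edge of the second path, and map each shared edge to its endpoint nearer to that edge. This shows that at least $j$ internal vertices of the second path lie on the first. Hence
$$\Delta=O\Big(\mu\sum_{j=1}^{2k-1}N^{2k-1-j}p^{2k-j}\Big)=O\Big(\frac{\log^2N}{d}\Big)=o(1),$$
and Janson's inequality gives (2).

**Step 2: the case $c>c_{s,t}$.** If $(S,T)$ is separated, all pairs in $S\times T$ are clear, with $W$ the complement of $S\cup T$. By (2), the expected number of separated pairs of sizes $(s,t)$ is $O(N^{\ell-cst})=o(N)$. With probability tending to one they cover at most $N/2$ units, and Lemma 2 proves (b).

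**Step 3: the case $c<c_{s,t}$.** Let $m=\lfloor N/\log^2N\rfloor$. Fix disjoint sets $V_1,\dots,V_\ell$ of size $m$, and let $W$ be the set of remaining vertices.

For $s\le r\le\ell$, call $u\in V_1\times\dots\times V_r$ *good* if $\{u_j,u_{j'}\}$ is clear whenever $j\le s<j'\le r$. There are $e_r=s(r-s)$ such pairs. For functions $f_j:V_j\to I$ with means $\bar f_j$, put
$$U_r(f)=\frac1{m^rq^{e_r}}\sum_{u\text{ good}}\ \prod_{j\le r}f_j(u_j).$$
We prove by induction on $r$ that
$$\sup_f\Big|U_r(f)-\prod_{j\le r}\bar f_j\Big|\to0\quad\text{in probability}. \tag{3}$$

For $r=s$ the difference is zero. Let $r>s$. For $i\in V_r$, define
$$X_i(f)=\frac1{m^{r-1}q^{e_r}}\sum_{u\in V_1\times\dots\times V_{r-1}}\mathbf 1\{(u,i)\text{ good}\}\prod_{j<r}f_j(u_j),$$
so that $U_r(f)=m^{-1}\sum_if_r(i)X_i(f)$. Let $\mathcal F$ be generated by the edges that do not meet $V_r$. Given $\mathcal F$, the variable $X_i(f)$ depends only on the edges between $i$ and $W$. These variables are thus conditionally independent and identically distributed. Write $x(f)=\mathbb E[X_i(f)\mid\mathcal F]$.

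*Conditional variance.* By (2), $\mathbb EX_i(1)\to1$. Consider tuples $u,u'$ that agree in exactly $s'$ of their first $s$ coordinates and $t'-1$ of the others. Here $0\le s'\le s$ and $1\le t'\le t$. The patterns of $(u,i)$ and $(u',i)$ share $s't'$ pairs. By (2), such tuples contribute
$$O\big(m^{-(s'+t'-1)}N^{cs't'}\big)$$
to $\mathbb EX_i(1)^2$. This tends to zero if $s'\ge1$, because $c_{s',t'}\ge c_{s,t}>c$. It also tends to zero if $s'=0$ and $t'\ge2$. The remaining case contributes at most $1+o(1)$. So $\operatorname{Var}X_i(1)\to0$.

Given $\mathcal F$, the indicators in $X_i(f)$ are decreasing, so their covariances are nonnegative. Therefore, for every $f$,
$$\operatorname{Var}(X_i(f)\mid\mathcal F)\le v:=\operatorname{Var}(X_i(1)\mid\mathcal F),\qquad\text{and}\quad \mathbb Ev\to0 .$$

*Conditional mean.* Let $\pi_u$ be the probability, given $\mathcal F$, that $\{i,u_1\},\dots,\{i,u_s\}$ are all clear. Applying (2) with $j$ distinct vertices of $V_r$ gives
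$$\mathbb E\big[\mathbf 1\{u\text{ good}\}\pi_u^j\big]=(1+o(1))\,q^{e_{r-1}+js},\qquad j=0,1,2 .$$
Hence $\mathbb E[\mathbf 1\{u\text{ good}\}(\pi_u/q^s-1)^2]=o(q^{e_{r-1}})$. By Cauchy–Schwarz,
$$\mathbb E\sup_f|x(f)-U_{r-1}(f)|\le\frac1{m^{r-1}q^{e_{r-1}}}\sum_u\mathbb E\Big[\mathbf 1\{u\text{ good}\}\Big|\frac{\pi_u}{q^s}-1\Big|\Big]\to0. \tag{4}$$

*Uniformity.* The difference in (3) is multilinear, so it suffices to consider sign-valued $f_j$. Fix $\varepsilon>0$, and call $i$ *exceptional* for $f$ if $|X_i(f)-x(f)|>\varepsilon$.

With probability tending to one, $v\le\varepsilon^22^{-(r+1)/\varepsilon}$. On this event, by Chebyshev's inequality and conditional independence, a given $f$ has at least $\varepsilon m$ exceptional vertices with conditional probability at most
$$2^m(v/\varepsilon^2)^{\varepsilon m}\le2^{-rm}.$$
There are $2^{(r-1)m}$ choices of $f_1,\dots,f_{r-1}$. So with probability tending to one, every choice has fewer than $\varepsilon m$ exceptional vertices.

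For every $i$ and $f$ we also have
$$|X_i(f)-x(f)|\le X_i(1)+x(1)\le2+\zeta_i,\qquad \zeta_i=|X_i(1)-1|+|x(1)-1|,$$
and $\mathbb E\zeta_i\to0$. Thus, simultaneously for all sign-valued $f$,
$$\frac1m\sum_i|X_i(f)-x(f)|\le3\varepsilon+o_{\mathbb P}(1).$$
Together with (4), this gives $|U_r(f)-\bar f_rU_{r-1}(f)|\le3\varepsilon+o_{\mathbb P}(1)$ uniformly. Since $\varepsilon$ is arbitrary, (3) follows.

**Step 4: from clear pairs to separated pairs.** The two sides of a good $\ell$-tuple can fail to be separated only through a path that is shorter than $2k$, or that has length $2k$ and an internal vertex outside $W$. The existence of such a path is an increasing event of probability
$$O\Big(\frac{d^{2k-1}}N+\frac mN\cdot\frac{d^{2k}}N\Big)=o(1).$$
By Harris's inequality, the expected number of good tuples affected is $o(m^\ell q^{st})$. Discarding them preserves (3) for $r=\ell$. Taking $f=1$ shows that $(1+o_{\mathbb P}(1))m^\ell q^{st}$ tuples remain.

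Call $(V_1,\dots,V_\ell)$ *successful* if some tuples remain and, for every $f$, the average of $\prod f_j(u_j)$ over them is within $\varepsilon$ of $\prod\bar f_j$. We have shown that success has probability tending to one.

**Step 5: the design.** Fix $L=\lfloor N/m\rfloor$ disjoint sets of $m$ units each. By symmetry and Markov's inequality, a fraction $1-o_{\mathbb P}(1)$ of the ordered choices of $\ell$ distinct sets is successful.

Select a successful choice uniformly, and then one of its remaining tuples $u$ uniformly. Assign A to $G_{u_1}\cup\dots\cup G_{u_s}$ and B elsewhere. Report
$$a_{u_1}\cdots a_{u_s}\,b_{u_{s+1}}\cdots b_{u_\ell},$$
which is observed and is bounded by one in absolute value. Averaged over all ordered choices of distinct sets, the product of the set means is $\bar a^s\bar b^t+O(1/L)$. The worst-case bias is therefore at most $\varepsilon+o_{\mathbb P}(1)$, which proves (a). ∎

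#### Proof of Theorem 4

Fix an integer $r\ge2$. Let $X=\{\pm1\}^\nu$ with the uniform measure, where $\nu$ will be chosen large. Let $\mathsf T_\rho$ be the noise operator, which acts in each coordinate by $\alpha+\gamma z\mapsto\alpha+\rho\gamma z$.

**Step 1: a bound that does not depend on $\nu$.** We need an elementary case of complex hypercontractivity (see Weissler, 1979). For complex $\alpha,\gamma,\rho$ with $|\rho|\le(r-1)^{-1/2}$, and a uniform sign $z$,
$$\mathbb E|\alpha+\rho\gamma z|^r\le\mathbb E\big||\alpha|+|\rho\gamma|z\big|^r\le(|\alpha|^2+|\gamma|^2)^{r/2}\le\mathbb E|\alpha+\gamma z|^r .$$
The outer inequalities follow from the convexity of $u\mapsto u^{r/2}$. The middle one follows from Bonami's (1970) two-point inequality, which states that $\mathbb E|u+vz|^r\le(u^2+(r-1)v^2)^{r/2}$ for real $u,v$.

The one-coordinate operator is affine in $\rho$ and is the identity at $\rho=1$. It is therefore a contraction of $L^r$ for all $\rho$ in the convex hull of this disc and the point $1$. The interior $\Omega$ of the hull contains $[0,1)$.

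Apply the contraction one coordinate at a time. For $f:X\to I$ and $1\le s\le r$, it follows that the polynomial
$$\Phi(\rho)=\mathbb E(\mathsf T_\rho f)^s$$
satisfies $|\Phi|\le1$ on $\Omega$. Note that $\Phi(0)=(\mathbb Ef)^s$.

**Step 2: extrapolation.** Let $J=[1-\frac1{2r},1-\frac1{4r}]$. Let $\Gamma\subset\Omega$ be the boundary of a thin rectangle around $[0,1-\frac1{4r}]$.

The function $1/z$ lies in the closed span in $C(\Gamma)$ of the functions $1/(z-\rho)$, $\rho\in J$. Indeed, a measure annihilating these functions has a Cauchy transform that vanishes on $J$. The transform then vanishes everywhere inside $\Gamma$, and in particular at $0$.

By Cauchy's formula, there are thus finitely many points $\rho_j\in J$ and weights $\omega_j$, depending only on $r$, such that
$$\Big|\Phi(0)-\sum_j\omega_j\Phi(\rho_j)\Big|\le\frac1r \tag{5}$$
for every $\Phi$ of Step 1. Each $\Phi$ is real on the real line, so we may take the weights to be real.

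**Step 3: the networks.** Call a set of points of $X$ *narrow* if all its members agree on some set of at least $\nu/2$ coordinates. Call a subset of $X\times[m]$ narrow if its projection is. Sets with at most one element are narrow.

For $\rho\in J$ and $s\le r$, draw a uniform point of $X$ and make $s$ copies, flipping each coordinate of each copy independently with probability $(1-\rho)/2$. The product of $f$ over the copies has mean $\Phi(\rho)$. Each coordinate is unchanged in all copies with probability at least $3/4$. By Hoeffding's inequality, the copies form a narrow set with probability at least $1-e^{-\nu/8}$. Let $\mu_{\rho,s}$ be their law conditioned on this event.

Apply Lemma 4 to all the laws $\mu_{\rho_j,s}\otimes\mu_{\rho_{j'},t}$ with $1\le s,t\le r$, taking $m\ge r$. Call the resulting graph $F_r$. For each $(s,t)$, combine the block averages with weights $\omega_j\omega_{j'}$.

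By (5), extrapolation contributes an error of at most $3/r$. The weights do not depend on $\nu$ or $\varepsilon$. Taking $\nu$ large and $\varepsilon$ small therefore keeps the combined error from conditioning and from Lemma 4 below $1/r$. Thus
$$\operatorname{bias}_{F_r}(x^sy^t)\le4/r\qquad(1\le s,t\le r).$$
The networks given by Lemma 3 have $\Lambda^*=\mathbb N^2$.

**Step 4: the risk.** By properties (1) and (3) of Lemma 4, every separated pair in $F_r$ has a narrow side.

Draw $j\in[\nu]$ and signs $e,\xi$ independently and uniformly. Set $a=\xi\,\mathbf 1\{z_j=e\}$ on every class whose projection is $z$. Draw $b$ independently in the same way, with sign $\xi'$. Set all other potential outcomes to zero. Then
$$\bar a-\bar b=(1-o(1))\,(\xi-\xi')/2 .$$

Fix any assignment $\mathbf Z$. The classes meeting $S(\mathbf Z)$ and those meeting $T(\mathbf Z)$ form a separated pair in $F_r$. By symmetry, suppose the first side is narrow. With probability at least $1/4$ over $(j,e)$, it misses the half-cube $\{z_j=e\}$. On that event, $\xi$ is independent of the data and of $\xi'$, so any estimator has conditional mean squared error at least $1/4-o(1)$.

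Under every design, the Bayes risk is therefore at least $1/16-o(1)$. Returning to the original scale multiplies this by $(M-K)^2/4$. ∎

### A.4 Derivations for Example 2

Taking $w_{ij}=1/N$ on separated pairs gives $\beta_N\le D/N$.

For the lower bound, let the $b_j$ be independent uniform signs. In $\sum_jw_{ij}b_j-\bar b$, the $D$ units not separated from $i$ have coefficient $-1/N$. Let $\Sigma$ be the sum of their signs. By Jensen's and Hölder's inequalities, the mean absolute error is at least
$$\frac{\mathbb E|\Sigma|}{N}\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{N(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\sqrt{D/3}}N .$$
For disjoint cliques, use one sign per clique. Then $|\Sigma|=D$, so $\beta_N=D/N$.

Finally, consider a $d$-regular network of girth at least five, with adjacency matrix $E$. Then $D=d^2+1$, and the indicator matrix of the non-separated pairs is $H=E^2+E-(d-1)\mathrm{Id}$. For a non-bipartite Ramanujan network, the eigenvalues of $E$ on the orthogonal complement of the constants have modulus at most $2\sqrt{d-1}$. So $H$ has norm at most $4d$ on that subspace.

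Take $w_{ij}=(1-H_{ij})/(N-D)$. The vector of errors is $-H(b-\bar b\mathbf 1)/(N-D)$, and Cauchy–Schwarz gives
$$\beta_N\le\frac{4d}{N-D}\le\frac{8\sqrt D}{N}\qquad\text{when }N\ge2D .$$
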